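\documentclass[11pt]{article}

\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}{\noindent {\it Proof:~}\ }{~\rule{1mm}{2mm}\medskip}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{A short proof of the improved Gilbert-Varshamov bound\\
for double circulant codes of Kasami lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V(n,w)$ be the number of binary vectors of length $n$ and weight at
most $w$. By the Gilbert-Varshamov bound, a linear $[2n,n,d>w]$ code exists
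as soon as $V(2n,w)\le 2^n$. Gaborit and Z\'emor proved that double circulant
codes gain a factor $0.23\,n$ on this condition when $n$ is a power of a prime
$p\ge 14^3$ such that $2$ is primitive modulo $p^2$. We give a short and
elementary proof of their theorem, by induction on the exponent of $p$. The
constants improve as well: for every such prime $p\ge 29$ and every $n=p^m$,
the condition $V(2n,w)<(n-1)2^{n-1}$ is sufficient.
\end{abstract}

\section{Introduction}
For real $w\ge 0$, let $V(n,w)=\sum_{0\le i\le w}\binom ni$. The bound of
Gilbert \cite{g52} and Varshamov \cite{va57} guarantees a binary code of
length $n$ and minimum distance at least $d$ with at least
\begin{equation}\label{eq:GV}
  \frac{2^n}{V(n,d-1)}
\end{equation}
words. For fixed relative distance $d/n\le 0.499$, Jiang and Vardy
\cite{jv04} multiplied \eqref{eq:GV} by a factor of order $n$, using
non-linear codes. The first linear codes with the same gain were the double
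circulant codes of Gaborit and Z\'emor \cite{gz08}.

The study of the distance of these codes is older. Chen, Peterson and Weldon
\cite{cpw69} treated the lengths $2p$ with $2$ primitive modulo the prime $p$.
To get an infinite family without Artin's conjecture, Kasami \cite{kas74}
passed to the lengths $2p^m$, where $p$ is an odd prime, $2$ is primitive
modulo $p$, and $2^{p-1}\not\equiv 1 \bmod p^2$. We call such a $p$ a
{\em Kasami prime}. The main result of Gaborit and Z\'emor
\cite[Theorem~8]{gz08} is that, for every Kasami prime $p\ge 14^3$ and every
$n=p^m$, a double circulant $[2n,n,d>w]$ code exists whenever
\begin{equation}\label{eq:GZ}
  V(2n,w)-1\le b\,n2^n,\qquad b=0.23 .
\end{equation}
Their proof draws the whole code at random. This leads to a sum over all orbit
sizes and all cyclic codes of length dividing $n$, and most of the work goes
into the weight distributions of those cyclic codes.

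In this paper we prove the same statement, with $p\ge 29$ and $b=0.48$,
without any such sum. We first fix a good code of length $2n/p$ and then lift
it to length $2n$. Only one auxiliary code has to be examined, and the
induction hypothesis says that its dual has large minimum distance. A few
lines of generating functions then finish the proof. We use no result of
\cite{gz08}, and nothing beyond textbook facts.

Other proofs of a gain of order $n$ for linear codes have appeared recently.
Yuan and Zhu \cite{yz26b} and Saglam \cite{sag26} remove all the low-weight
words of a random linear code with one extra parity check. To control linear
dependencies among these words they rely, respectively, on an estimate from
\cite{yz26a} and on inequalities of Kirshner and Samorodnitsky \cite{ks21}.
Closer to our setting, Yuan and Zhu \cite{yz26c} count orbits on cyclic blocks
of lengths $3^i$; they sum over all sets of irreducible components, by means
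of entropy and anticoncentration bounds. These three results cover all rates
and all large lengths, which ours does not, but they do not produce double
circulant codes and so do not contain the theorem of \cite{gz08}. Lastly, the
preprint \cite{oai26} announces that $2$ is primitive modulo infinitely many
primes. This would make the lengths $2p$ an infinite family, but it does not
bear on the lengths $2p^m$ with $m\ge 2$, and we do not use it.

\medskip

Section~\ref{sec:outline} sets up the lifting and settles the case $m=1$.
Section~\ref{sec:general} derives the main result, Theorem~\ref{th:main},
from a counting proposition, and then proves that proposition.
Section~\ref{sec:comments} discusses random codes and the origin of the ideas.

\section{Outline of the method, the prime case}\label{sec:outline}
\setcounter{subsection}{-1}
\subsection{The improved bound}
At rate $1/2$, the Gilbert-Varshamov bound provides linear $[2n,n,d]$ codes
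with $V(2n,d)\ge 2^n$. In the same terms, our main result will give:

\begin{theorem}\label{th:GVplus}
For every $n=29^m$, $m\ge 1$, there is a double circulant $[2n,n,d]$ code with
$$V(2n,d)\ge (n-1)2^{n-1}.$$
\end{theorem}

Throughout, $\one$ is the all-one vector, and $L(w)$ is the set of words of
weight at most $w$ in a code $L$.

\subsection{Double circulant codes and their duals}\label{sec:double}
Identify $\F_2^n$ with the ring $R_n=\F_2[Z]/(Z^n+1)$. The {\em double
circulant code} defined by $a\in R_n$ is the $[2n,n]$ code
$$C_a=\{(ay,y)\;:\;y\in R_n\}.$$
It has parity-check matrix $[\I_n\,|\,\A]$, where $\A$ is the circulant matrix
of multiplication by $a$. It is stable under the {\em shift}
$(x,y)\mapsto(Zx,Zy)$, and it contains $\one$ if $a(1)=1$.

Write $v^*=v(Z^{-1})$. The transpose of $\A$ is the matrix of multiplication
by $a^*$, so that $C_a^\perp=\{(v,a^*v):v\in R_n\}$. This is the image of
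$C_a$ under $(x,y)\mapsto(y^*,x^*)$. Hence
\begin{equation}\label{eq:dual}
  \text{$C_a^\perp$ is obtained from $C_a$ by permuting coordinates.}
\end{equation}

\subsection{Lifting a code from length $2n/p$ to length $2n$}\label{sec:lift}
Let $p$ be a Kasami prime, $n=p^m$ with $m\ge1$, and $k=n/p$. Then
$$Z^n+1=(Z^k+1)\,\Phi,\qquad \Phi=1+Z^k+\cdots+Z^{(p-1)k}.$$
The polynomial $\Phi$ is the $n$-th cyclotomic polynomial, so the degree of
each of its irreducible factors over $\F_2$ is the order of $2$ modulo $n$
\cite[Theorem~2.47]{ln}. A primitive root modulo $p^2$ is primitive modulo
every power of $p$, so this order is $n-k$ and $\Phi$ is irreducible. It is
prime to $Z^k+1$ because $p$ is odd.

For $x\in R_n$, let $\bar x\in R_k$ be its residue modulo $Z^k+1$, which is
the sum of the $p$ successive blocks of length $k$ of $x$. For $v\in R_k$,
the vector $\Phi v\in R_n$ is $v$ repeated $p$ times. These multiples of
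$\Phi$ are exactly the vectors $y$ with $Z^ky=y$.

Fix $c\in R_k$. A {\em lift} of $c$ is an element $a\in R_n$ with $\bar a=c$.
There are $2^{n-k}$ lifts, one in each residue class modulo $\Phi$. They all
satisfy $a(1)=c(1)$, and their codes $C_a$ all lie in the single code
\begin{equation}\label{eq:L}
  L=\{(x,y)\in R_n^2\;:\;(\bar x,\bar y)\in C_c\},
\end{equation}
which has codimension $k$.

\begin{lemma}\label{lem:lift}
Suppose that $C_c$ has minimum distance greater than $w/p$. Then at most
$|L(w)|/n$ lifts $a$ of $c$ give a code $C_a$ of minimum distance at most $w$.
In particular, some lift gives minimum distance greater than $w$ if
\begin{equation}\label{eq:goal}
  |L(w)|<n2^{n-k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ be a lift and let $(x,y)$ be a nonzero word of $C_a$ of weight at most
$w$. If we had $y=\Phi v$, then $(x,y)=(\Phi cv,\Phi v)$ would be the $p$-fold
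repetition of a nonzero word of $C_c$, and its weight would exceed $w$. So $y$
is not a multiple of $\Phi$, which has two consequences.

First, $y$ is invertible modulo $\Phi$ and $a\equiv x/y \bmod \Phi$, so the
word $(x,y)$ determines the lift $a$. Second, $Z^ky\ne y$. Since every nonzero
subgroup of $\Z/n\Z$ contains $k$, the $n$ shifts of $(x,y)$ are distinct.
Thus $C_a$ contains at least $n$ words of $L(w)$ that belong to the code of no
other lift.
\end{proof}

\subsection{The case $n=p$}\label{sec:prime}
Here $k=1$. Take $c=1$, so that $C_c=\{00,11\}$, and suppose that
$V(2p,w)<p2^{p-1}$. Then $w<2p$, so the minimum distance $2$ of $C_c$ exceeds
$w/p$, and \eqref{eq:goal} follows from $|L(w)|\le V(2p,w)$.
Lemma~\ref{lem:lift} gives $a\in R_p$ with $a(1)=1$ such that $C_a$ has
minimum distance greater than $w$. This is essentially
\cite[Theorem~4]{gz08}.

\section{Double circulant codes of length $2p^m$}\label{sec:general}
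\subsection{Preview}
For $m\ge2$ the trivial bound on $|L(w)|$ is too weak. We need to know that
$L$, which has codimension $k$, contains not much more than a fraction
$2^{-k}$ of the Hamming ball. Such estimates hold when the dual code has large
minimum distance. Now $L^\perp$ is the $p$-fold repetition of $C_c^\perp$,
which by \eqref{eq:dual} is as good a code as $C_c$. The hypothesis on $C_c$
in Lemma~\ref{lem:lift} can therefore be used a second time, to prove
\eqref{eq:goal}.

\subsection{Reducing the problem to a count of low-weight words in one code}

\begin{proposition}\label{prop:count}
Let $0\le w\le 0.23\,n$. Let $L$ be a binary linear code of length $2n$ and
codimension $k$, whose dual contains $\one$ and has minimum distance greater
than $w$. Then
$$|L(w)|\le 2^{1-k}\,V(2n,w)+2^{0.95n}.$$
\end{proposition}

We prove this in section~\ref{sec:proof}, and first deduce the main result.

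\begin{theorem}\label{th:main}
Let $p\ge29$ be a prime such that $2$ is primitive modulo $p$ and
$2^{p-1}\not\equiv1\bmod p^2$. Let $n=p^m$, $m\ge1$, and let $w\ge0$ be a real
number with
\begin{equation}\label{eq:hyp}
  V(2n,w)<(n-1)2^{n-1}.
\end{equation}
Then there is a double circulant code $C_a$ of parameters $[2n,n,d>w]$, with
$a(1)=1$.
\end{theorem}

\begin{proof}
We use induction on $m$. Section~\ref{sec:prime} covers $m=1$, so let $m\ge2$
and $k=n/p$. We may assume that $w$ is an integer.

{\em The range of $w$.} We have $w\le0.23\,n$. Indeed, let $h$ be the binary
entropy function, and recall that $\binom Ni\ge2^{Nh(i/N)}/(N+1)$, because $i$
is the most likely value of a binomial variable of parameters $N$ and $i/N$.
Since $2h(0.115)>1.029$ and $n\ge29^2$, a larger $w$ would give
$$V(2n,w)\ge\binom{2n}{\lceil0.23\,n\rceil}\ge\frac{2^{1.029n}}{2n+1}>n2^n,$$
contradicting \eqref{eq:hyp}.

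{\em The short code.} Concatenating $p$ vectors of length $2k$ and weight at
most $w/p$ shows that $V(2k,w/p)^p\le V(2n,w)<n2^n$. As $n\le k^2$ and
$k\ge p\ge29$,
$$V(2k,w/p)<n^{1/p}\,2^k\le\sqrt k\;2^k\le(k-1)2^{k-1}.$$
By induction there is $c\in R_k$ with $c(1)=1$ such that $C_c$ has minimum
distance greater than $w/p$.

{\em The lift.} Let $L$ be the code \eqref{eq:L}. For $v\in R_k$ and
$x\in R_n$, the scalar product of $\Phi v$ with $x$ equals that of $v$ with
$\bar x$. So the $2^k$ words $(\Phi u,\Phi v)$ with $(u,v)\in C_c^\perp$ are
orthogonal to $L$, and they make up all of $L^\perp$. By \eqref{eq:dual},
$L^\perp$ therefore contains $\one$ and has minimum distance greater than $w$.
Proposition~\ref{prop:count}, together with \eqref{eq:hyp} and
$k\le0.05\,n$, gives
$$|L(w)|<(n-1)2^{n-k}+2^{n-k}=n2^{n-k},$$
and Lemma~\ref{lem:lift} provides the required $a$.
\end{proof}

For $n\ge29$ we have $0.48\,n2^n+1<(n-1)2^{n-1}$. Hence \eqref{eq:GZ} implies
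\eqref{eq:hyp}, even with $b=0.48$, and Theorem~\ref{th:main} contains the
theorem of Gaborit and Z\'emor. The prime $29$ is a Kasami prime, since
$2^4\equiv16$ and $2^{14}\equiv-1$ modulo $29$, while
$2^{28}\equiv30\bmod 29^2$. Taking for $w$ the largest integer that satisfies
\eqref{eq:hyp} yields Theorem~\ref{th:GVplus}.

\subsection{Proof of Proposition~\ref{prop:count}}\label{sec:proof}
We may assume that $w$ is an integer. For $\bu\in\F_2^{2n}$ put
$K(\bu)=\sum_{\wt(\bz)\le w}(-1)^{\bu\cdot\bz}$. The average of
$(-1)^{\bu\cdot\bz}$ over $\bu\in L^\perp$ is $1$ if $\bz\in L$ and $0$
otherwise, so
$$|L(w)|=2^{-k}\sum_{\bu\in L^\perp}K(\bu).$$
Each of $K(\zero)$ and $K(\one)$ is at most $V(2n,w)$. It remains to show that
$K(\bu)\le2^{0.95n}$ for every other $\bu\in L^\perp$.

Both $\bu$ and $\bu+\one$ are then nonzero words of $L^\perp$, so the weight
$j$ of $\bu$ satisfies $w<j<2n-w$. Now $K(\bu)$ is the sum of the coefficients
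of degree at most $w$ of the polynomial
$$\sum_{\bz\in\F_2^{2n}}(-1)^{\bu\cdot\bz}\,t^{\wt(\bz)}
 =(1-t)^j(1+t)^{2n-j}
 =(1-t^2)^w(1-t)^{j-w}(1+t)^{2n-j-w}.$$
Replace the factors $1-t^2$ and $1-t$ in the last product by $1+t^2$ and
$1+t$. No coefficient decreases, and we obtain
$$G(t)=\sum_i g_it^i=(1+t^2)^w(1+t)^{2n-2w}.$$
Since the $g_i$ are nonnegative and $w\le0.23\,n$,
$$K(\bu)\le\sum_{i\le w}g_i\le6^w\,G(1/6)
 =\Bigl(\frac{222}{49}\Bigr)^{w}\Bigl(\frac{49}{36}\Bigr)^{n}
 \le2^{2.18w+0.445n}\le2^{0.95n}.$$
This proves the proposition.~\rule{1mm}{2mm}

\section{Comments}\label{sec:comments}
Like the proof in \cite{gz08}, the induction also says something about random
codes. Keep the hypotheses of Theorem~\ref{th:main}, with $w$ an integer, and
choose $a\in R_n$ uniformly subject to $a(1)=1$. Its residues modulo
$Z^{p^j}+1$, $j=1,\ldots,m$, are successive uniform lifts of $1\in R_1$. If
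$C_a$ has minimum distance $d\le w$, there is a first $j\ge1$ at which the
code of length $2p^j$ has distance at most $w_j=w/p^{m-j}$. By
Lemma~\ref{lem:lift} and Proposition~\ref{prop:count} (or the trivial count
when $j=1$), a given $j$ is the first with probability at most
$\bigl(2^{1-p^j}V(2p^j,w_j)+1\bigr)/p^j$. For $j<m$, concatenation gives
$2^{-p^j}V(2p^j,w_j)\le n^{1/p^{m-j}}\le p^{2j/p}$. As $p^{2/p}<1.27$, we get
$${\rm P}(d\le w)\le\frac{2V(2n,w)}{n2^n}
  +3\sum_{j\ge1}\Bigl(\frac{1.27}{p}\Bigr)^{j}
  \le\frac{2V(2n,w)}{n2^n}+\frac4p .$$

Gaborit and Z\'emor remark that their constant $b$ could be brought close to
$1/2$ by increasing $p$. In \eqref{eq:hyp} it tends to $1/2$ as $m$ grows,
with $p$ fixed. The Kasami primes not covered by Theorem~\ref{th:main} are
$3$, $5$, $11$, $13$ and $19$.

Several ingredients are borrowed. Recovering $a$ from one codeword by a
division in a field goes back to \cite{cpw69}, and to \cite{kas74} for the
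lengths $2p^m$. The gain of a factor $n$ by counting orbits is the central
idea of \cite{gz08}, where the concatenation inequality for Hamming balls and
dual codes made of repeated blocks also appear. The sum of blocks
$x\mapsto\bar x$ is used in \cite{yz26c}. Proposition~\ref{prop:count} is a
crude instance of a classical principle: by the MacWilliams identities and
bounds on Krawtchouk polynomials, a code whose dual weights stay away from the
extremes has a nearly binomial weight distribution; see \cite{sid71},
\cite[Ch.~9]{MW} and the introduction of \cite{baz14}. The contribution of the
present paper is the induction, in which the distance of the short code both
excludes the short orbits and, through \eqref{eq:dual}, makes this principle
applicable.

\end{document}
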